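# A Sharp Oracle Threshold for Learning Shared Structures without Convex Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating structure optimization learns an $h$-dimensional subspace of $\mathbb R^d$ shared by several tasks. Its regularized formulation (iASO) is non-convex. Chen et al. (2009) showed that a convex relaxation, solved by their cASO algorithm, is exact when the normalized singular value gap $g=(1+\eta)(1-\sigma_{h+1}/\sigma_h)$ of the solution is at least 1. We ask whether the relaxation is needed when it is exact, or whether it suffices to train the tasks with genuine $h$-dimensional subspaces.

We answer this for general convex task losses accessed through a first-order oracle. For $g>1$, cASO converges linearly. For $1<g<(1+\sqrt2)/2$, every method restricted to genuine subspaces needs $e^{\Omega(d)}$ training rounds in the worst case, with $d$ tasks and $h$ a suitable fraction of $d$. For $g>(1+\sqrt2)/2$, a new randomized method of this restricted kind converges linearly in expectation from any starting point. The lower bound extends to hinge-loss data of unrestricted sample size, provided that the oracle may make arbitrarily small errors.

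## 1. Introduction

Multi-task learning trains related predictors together, so that each benefits from the data of the others. One way to relate the tasks is through a shared feature subspace (Ando & Zhang, 2005; Argyriou et al., 2008). The ASO algorithm of Ando and Zhang alternates between training the tasks for a given subspace and updating the subspace by an SVD. Chen et al. (2009) add a ridge term to obtain iASO, and relax the set of rank-$h$ projections to its convex hull. Their cASO algorithm trains the tasks at points of this hull, which need not represent any subspace. They prove that it solves iASO if $\sigma_h/\sigma_{h+1}\ge 1+1/\eta$.

Both sides of this relaxation have been studied further. The relaxed regularizer is essentially the cluster norm, or spectral box-norm (Jacob et al., 2008; Zhou et al., 2011; McDonald et al., 2016). Non-convex low-rank formulations have global guarantees under restricted curvature of the loss (Olsson et al., 2017; McRae & Zhang, 2026) or under a statistical model (Ding et al., 2026). In the other direction, factorized problems can have spurious local solutions even when a convex formulation succeeds (Waldspurger & Waters, 2020; Yalçın et al., 2023). Such examples defeat local search from certain starting points. They do not exclude better initializations or entirely different non-convex algorithms.

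In this paper, we consider all first-order methods that stay on the non-convex feasible set of iASO, with no assumption on the task losses beyond convexity. The condition of Chen et al. reads $g\ge1$. We show that these methods have a different worst-case threshold,
$$g_*=\frac{1+\sqrt2}{2}.$$
For fixed $\eta$ and $g$, the number of training rounds needed to reach a small error $\varepsilon$ is as follows.

| Gap | cASO | Methods using rank-$h$ projections only |
|---|---|---|
| $1<g<g_*$ | $O(\log(1/\varepsilon))$ | $e^{\Omega(d)}$ for every method, with $d$ tasks and a suitable ratio $h/d$ |
| $g>g_*$ | $O(\log(1/\varepsilon))$ | $O(\log(1/\varepsilon))$ for Algorithm 1, for expected error $\varepsilon$ |

Our hard instances approach $g_*$ as $h/d\to1$, and they cover a nonempty interval of gaps for every fixed rational ratio $h/d$. We also find the gap above which the original ASO iteration has no spurious fixed point, and it is strictly larger than $g_*$. To our knowledge, neither the separation nor these thresholds have been noticed before.

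**Notations** We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, $\|\cdot\|$ for the associated norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $x_+=\max(x,0)$. Let $\mathcal M_e$ be the set of rank-$h$ orthogonal projections on $\mathbb R^d$, and let $\mathcal M_c=\{M:0\preceq M\preceq I,\ \mathrm{tr}\,M=h\}$ be its convex hull.

## 2. Multi-Task Learning Framework

We are given $m$ tasks with convex losses $L_\ell:\mathbb R^d\to[0,\infty)$, such as empirical hinge losses. For $U=[u_1,\dots,u_m]$, let $L(U)=\sum_\ell L_\ell(u_\ell)$. Fix $1\le h<\min(d,m)$ and regularization parameters $\alpha,\beta>0$, and put
$$\eta=\beta/\alpha,\qquad a=\beta,\qquad b=\alpha+\beta,\qquad \kappa=b/a.$$
For $M\in\mathcal M_c$, define
$$W_M=\Big(\frac Ma+\frac{I-M}b\Big)^{-1}=\alpha\eta(1+\eta)(\eta I+M)^{-1},\qquad
\Phi(M)=\min_U\ L(U)+\langle U,W_MU\rangle .$$
Then $aI\preceq W_M\preceq bI$, and $W_P=aP+b(I-P)$ for a projection $P$. The iASO problem minimizes $\Phi$ over $\mathcal M_e$, and its relaxation minimizes $\Phi$ over $\mathcal M_c$. These are the problems $F_1$ and $F_2$ of Chen et al. (2009). The inner minimizer $U=U(M)$ is unique and is characterized by
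$$-2W_MU\in\partial L(U).\tag{1}$$

### 2.1. Training Rounds

A *round* at $M$ trains all tasks and returns $\Phi(M)$ and $UU^\top$, where $U=U(M)$. Since $\nabla\Phi(M)=-\frac{\alpha}{ab}W_MUU^\top W_M$, this is the first-order oracle of $\Phi$. It supplies everything that ASO and cASO use to update the shared structure.

A method is *unrelaxed* if it learns about the losses only through rounds at points of $\mathcal M_e$, and outputs a point of $\mathcal M_e$. It may be adaptive and randomized, and it may use unlimited computation between rounds.

### 2.2. The Gap and the Error

A pair $(U,P)$ is a *fixed point* if $U=U(P)$ and $P$ projects onto $h$ leading left singular vectors of $U$. Every optimal solution of iASO is a fixed point.

Let $(U^*,P^*)$ be a fixed point whose singular values $\sigma_1\ge\sigma_2\ge\cdots$ satisfy $\sigma_h>0$. Put
$$z=\sigma_{h+1}/\sigma_h,\qquad g=(1+\eta)(1-z)\le 1+\eta .$$
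We call $g$ the *gap*. Since $1-z=g\alpha/b$ and $a-bz=\alpha(g-1)$,
$$(1-z)(a-bz)=\frac{\alpha^2}{b}\,g(g-1).\tag{2}$$
Lemma 3.1 shows that a fixed point with $g>1$ is the unique optimal solution, so we may then speak of the gap of the instance. Note that $4g_*(g_*-1)=1$.

Write $\Phi^*=\Phi(P^*)$, $H=P^*U^*$, $T=U^*-H$, and $Y^*=W_{P^*}U^*=aH+bT$. Then $H^\top T=0$ and $HT^\top=0$. We measure the error of $P\in\mathcal M_e$ by
$$\mathrm{err}(P)=\frac{\Phi(P)-\Phi^*}{\alpha\|U^*\|^2}.$$
Using $U^*$ as a candidate in the definition of $\Phi(P)$ gives
$$\mathrm{err}(P)\le\frac{\|(I-P)U^*\|^2-\|T\|^2}{\|U^*\|^2}\le\frac{\|(I-P)H\|^2}{\|U^*\|^2}\le1.\tag{3}$$

## 3. Convergence Analysis of cASO

In this section, we show that every gap $g>1$ makes the relaxation easy to solve. Let $F(U)=L(U)+\min_{M\in\mathcal M_c}\langle U,W_MU\rangle$. This function is convex, because $\langle U,W_MU\rangle$ is jointly convex in $(U,M)$.

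We use two elementary facts. First, for $W\succ0$,
$$\langle U,WU\rangle\ge2\langle Y,U\rangle-\langle Y,W^{-1}Y\rangle.\tag{4}$$
Second, let $c_0,c_1>0$, and let $M$ minimize $\langle X,(c_0I+c_1M)^{-1}X\rangle$ over $\mathcal M_c$. First-order optimality gives
$$M\in\arg\max_{M'\in\mathcal M_c}\langle M',GG^\top\rangle,\qquad\text{where } G=(c_0I+c_1M)^{-1}X.\tag{5}$$

**Lemma 3.1.** *Let $(U^*,P^*)$ be a fixed point with $g>1$, and let $\mu=b(1-1/g)$. Then*
$$F(U)\ge\Phi^*+\mu\|U-U^*\|^2\quad\text{for all }U.$$
*In particular, $U^*$ is the unique minimizer of $F$, and $(U^*,P^*)$ is the unique optimal solution of iASO.*

*Proof.* Put $b'=b-\mu=b/g$ and $a'=a-\mu=zb'$, and let $Y'=Y^*-\mu U^*=a'H+b'T$. We claim that for all $M\in\mathcal M_c$,
$$\langle U,W_MU\rangle\ge\mu\|U\|^2+2\langle Y',U\rangle-\langle Y',U^*\rangle.\tag{6}$$
If $z=0$, then $Y'=0$ and $\mu=a$, so this is clear.

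Otherwise, define $W'_M$ like $W_M$, with $a',b'$ in place of $a,b$. Weighted harmonic means are concave and homogeneous, hence superadditive, so $W_M\succeq\mu I+W'_M$. Since $a'\sigma_h=b'\sigma_{h+1}$, the range of $P^*$ is a leading left singular subspace of $Y'$. Therefore $\langle Y',(W'_M)^{-1}Y'\rangle$ is largest at $M=P^*$, where it equals $\langle Y',U^*\rangle$. Now (4) gives (6).

The right side of (6) equals $\mu\|U-U^*\|^2+2\langle Y^*,U\rangle-\langle Y^*,U^*\rangle$. By (1), $L(U)\ge L(U^*)-2\langle Y^*,U-U^*\rangle$. Adding the two bounds proves the lemma. ∎

Starting from any $M_0\in\mathcal M_c$, cASO sets $U_t=U(M_t)$ and chooses $M_{t+1}$ to minimize $\langle U_t,W_MU_t\rangle$ over $\mathcal M_c$. Let $P_t$ project onto $h$ leading left singular vectors of $U_t$. The next proof uses the standard passage from quadratic growth to linear convergence (Necoara et al., 2019).

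**Theorem 3.1.** *If $g>1$, then cASO satisfies*
$$\mathrm{err}(P_t)\le\frac{4(1+\eta)}{g(g-1)}\Big(1-\frac{g-1}{4g}\Big)^t.$$

*Proof.* Let $W=W_{M_{t+1}}$ and $Y=WU_t$. By (4) and (5), for all $M\in\mathcal M_c$ and all $U$,
$$\langle U,W_MU\rangle\ge2\langle Y,U\rangle-\langle Y,U_t\rangle\ge\langle U,WU\rangle-b\|U-U_t\|^2.$$
Hence $F(U_{t+1})\le F(U)+b\|U-U_t\|^2$ for all $U$. Put $\Delta_t=F(U_t)-\Phi^*$, and take $U=U_t+\theta(U^*-U_t)$ with $\theta=\mu/(2b)$. Convexity and Lemma 3.1 give
$$\Delta_{t+1}\le(1-\theta+\theta^2b/\mu)\Delta_t=\Big(1-\frac{g-1}{4g}\Big)\Delta_t.$$
Moreover, $\Delta_0\le\langle U^*,(W_{M_0}-W_{P^*})U^*\rangle\le\alpha\|U^*\|^2$.

It remains to pass from $U_t$ to $P_t$. If $K$ is a best rank-$h$ approximation of $K+S$, then $2\langle S,K'-K\rangle\le\|K'-K\|^2$ for every $K'$ of rank at most $h$. Let $H_t=P_tU_t$. Apply this fact to $U_t$ and, if $z>0$, to $H+T/z$:
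$$2\langle U_t-H_t,H-H_t\rangle\le\|H-H_t\|^2,\qquad 2\langle T,H_t-H\rangle\le z\|H-H_t\|^2.$$
Adding these and using Cauchy–Schwarz gives $(1-z)\|H-H_t\|\le2\|U_t-U^*\|$. Thus
$$\|(I-P_t)H\|^2\le\|H-H_t\|^2\le\frac{4\Delta_t}{\mu(1-z)^2},$$
and (3) completes the proof. ∎

## 4. A Lower Bound for Unrelaxed Methods

In this section, we construct instances with $g>1$ on which a round at a typical projection reveals nothing about $P^*$. Hiding a solution from an oracle goes back to Nemirovski and Yudin (1983), and random rotations are a standard way to do it (Woodworth & Srebro, 2016). Here the solution must stay hidden although each loss is convex and the relaxation is exact.

### 4.1. Construction of the Losses

The first lemma plants a prescribed subgradient in a quadratic loss.

**Lemma 4.1.** *Let $\lambda,R>0$, let $v,u^*,y^*\in\mathbb R^d$, and put $q(u)=\lambda\|u-v\|^2+\lambda R^2$. The function*
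$$\tilde q(u)=\max\Big\{q(u)-\lambda\big(R-\|u-u^*\|\big)_+^2,\ \ q(u^*)-\lambda R^2-2\langle y^*,u-u^*\rangle\Big\}$$
*is convex and nonnegative, and $-2y^*\in\partial\tilde q(u^*)$. It coincides with $q$ near every point $u$ that satisfies, with $y=\lambda(v-u)$,*
$$0<\lambda\big(\|u-u^*\|^2-R^2\big)<-2\langle u-u^*,y-y^*\rangle.\tag{7}$$

*Proof.* The first entry of the maximum is nonnegative. It is also the supremum of the affine functions $u\mapsto q(u)-\lambda\|u-w\|^2$ over all $w$ with $\|w-u^*\|\ge R$, so $\tilde q$ is convex. The two entries agree at $u^*$, which gives the subgradient.

Under the first inequality in (7), the first entry equals $q$ near $u$. Expanding $q(u^*)$ about $u$ shows that $q(u)$ exceeds the second entry by
$$-2\langle u-u^*,y-y^*\rangle-\lambda(\|u-u^*\|^2-R^2).$$
This is positive by the second inequality. ∎

Call a symmetric $d\times d$ matrix $W$ *admissible* if it has $h-1$ eigenvalues equal to $a$, another $d-h$ equal to $b$, and one in $[a,b]$. Every $W_P$ with $P\in\mathcal M_e$ is admissible. The free eigenvalue will be needed for the hinge loss. Lowering it to $a$ shows that $W\succeq W_P$ for some $P\in\mathcal M_e$. Hence, when $g>1$, Lemma 3.1 gives
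$$L(U)+\langle U,WU\rangle\ge\Phi^*+\mu\|U-U^*\|^2.\tag{8}$$

We also use concentration on the sphere (Ledoux, 2001) in the following form, obtained by polarization. Let $O$ be a uniformly random orthogonal matrix, $A$ a symmetric matrix with $\|A\|_{\rm op}\le1$, and $x,x'$ unit vectors. There are absolute constants $C_2,c_2>0$ such that
$$\Pr\Big\{\Big|\langle Ox,AOx'\rangle-\langle x,x'\rangle\frac{\mathrm{tr}A}d\Big|>t\Big\}\le C_2e^{-c_2t^2d}.\tag{9}$$

**Lemma 4.2.** *Fix $\alpha,\beta$, a gap $g\in(1,1+\eta]$, and a rational $p\in(0,1)$ such that*
$$4g(g-1)<p+(1-p)\kappa z^2.\tag{10}$$
*There are $c,\varepsilon>0$ such that, for all large $d$ with $h=pd$ an integer, there exist an instance with $m=d$ and gap $g$, and a deterministic map $\mathcal A$, with the following property.*

*Rotate the feature space by a uniformly random orthogonal matrix. For each fixed admissible $W$, with probability at least $1-e^{-2cd}$, the minimum $\varphi$ and the minimizer $U$ of $L(U)+\langle U,WU\rangle$ satisfy*
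$$(\varphi,UU^\top)=\mathcal A(W),\qquad\varphi\ge\Phi^*+\varepsilon\alpha\|U^*\|^2.$$

*Proof.* **The instance.** By the Schur–Horn theorem (Horn, 1954), some $P_0\in\mathcal M_e$ has all diagonal entries equal to $p$. Let $e_1,\dots,e_d$ be the columns of the random matrix $O$, and set
$$P^*=OP_0O^\top,\qquad u_\ell^*=\big(P^*+z(I-P^*)\big)e_\ell,\qquad y_\ell^*=W_{P^*}u_\ell^*.$$
For every $\ell$,
$$\langle e_\ell,u^*_\ell\rangle=\bar u:=p+(1-p)z,\qquad\langle e_\ell,y^*_\ell\rangle=\bar y:=ap+b(1-p)z,$$
$$\|u_\ell^*\|^2=\bar u^2+p(1-p)(1-z)^2,\qquad\langle u^*_\ell,y^*_\ell\rangle=\bar u\bar y+p(1-p)(1-z)(a-bz).$$

Let $\lambda=ab\bar u/\bar y$. Then $(w+\lambda)(\bar u+\bar y/w)$ takes the same value at $w=a$ and $w=b$. We can therefore choose $\rho>0$ so that $f(w)=\lambda\rho/(w+\lambda)$ satisfies
$$f(w)=\tfrac12(\bar u+\bar y/w)\quad\text{for }w\in\{a,b\}.$$
Let $L_\ell$ be the loss of Lemma 4.1 for $(v,u^*,y^*)=(\rho e_\ell,u^*_\ell,y^*_\ell)$, with $R$ chosen below. This is the rotation by $O$ of a fixed instance. By (1), $U^*=U(P^*)$. The singular values of $U^*$ are $1$ ($h$ times) and $z$, so $(U^*,P^*)$ is a fixed point with gap $g$. It is optimal by Lemma 3.1.

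**The response to $W$.** With the quadratic loss $q$ in place of $L_\ell$, task $\ell$ would return $u_\ell=f(W)e_\ell$, and $y_\ell:=\lambda(\rho e_\ell-u_\ell)$ equals $Wu_\ell$. We check (7) at these points.

Let $\omega$ equal $a$ with probability $p$, and $b$ otherwise. For any bounded function $\psi$ on $[a,b]$, we have $\mathrm{tr}\,\psi(W)/d=\mathbb E\psi(\omega)+O(1/d)$. Expand $\|u_\ell-u^*_\ell\|^2$ and $\langle u_\ell-u_\ell^*,y_\ell-y^*_\ell\rangle$, and apply (9) to each term containing $W$. The two quantities concentrate around
$$D=\mathbb E\big(f(\omega)-\bar u\big)^2+p(1-p)(1-z)^2>0,$$
$$J=\mathbb E\big[(f(\omega)-\bar u)(\omega f(\omega)-\bar y)\big]+p(1-p)(1-z)(a-bz),$$
respectively. The product inside the last expectation equals $-(\omega\bar u-\bar y)^2/(4\omega)$. Since $a\bar u-\bar y=-\alpha(1-p)z$ and $b\bar u-\bar y=\alpha p$, Eq. (2) gives
$$J=\frac{p(1-p)\alpha^2}{4b}\Big(4g(g-1)-p-(1-p)\kappa z^2\Big)<0.$$

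Set $\delta_0=\min\{D/2,\,-J/(1+\lambda)\}$ and $R^2=D-\delta_0$. By a union bound, there is $c>0$ such that, for large $d$, all $2d$ deviations are smaller than $\delta_0$ with probability at least $1-e^{-2cd}$. On this event, the middle term of (7) lies in $(0,2\lambda\delta_0)$, and the right term exceeds $-2J-2\delta_0\ge2\lambda\delta_0$. Thus (7) holds for every task.

By Lemma 4.1 and convexity, the true minimizer is then $U=f(W)O$. Hence
$$UU^\top=f(W)^2,\qquad\varphi=d\lambda(\rho^2+R^2)-\lambda\rho\,\mathrm{tr}f(W).$$
These expressions do not depend on $O$, and they define $\mathcal A(W)$. Finally, $\|U-U^*\|^2\ge dR^2\ge R^2\|U^*\|^2$, so (8) gives the last claim with $\varepsilon=\mu R^2/\alpha$. ∎

### 4.2. The Exponential Bound

We now state the main result of this section.

**Theorem 4.1.** *Under the assumptions of Lemma 4.2, let $d$ be large with $pd$ an integer. For every unrelaxed method using at most $e^{cd}$ rounds, there is an instance with $m=d$, $h=pd$ and gap $g$ on which the output has error at least $\varepsilon$ with probability at least $1-2e^{-cd}$.*

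*In particular, this holds for every gap $g\in(1,1+\eta]$ with $g<g_*$, and every rational $p$ with $4g(g-1)<p<1$.*

*Proof.* Run the method with the answer $\mathcal A(W_P)$ given to each round at $P$. Its query points and its output are then independent of $O$. With probability at least $1-(e^{cd}+1)e^{-2cd}$, the event of Lemma 4.2 holds at all of these points. In that case, by induction on the rounds, the run on the true instance is identical, and its output has error at least $\varepsilon$. Averaging over $O$ yields a fixed instance. ∎

The value in $\mathcal A(W_P)$ is the same for all $P\in\mathcal M_e$. On these instances, therefore, the iASO objective is *constant* on all but an exponentially small fraction of its feasible set, while cASO converges linearly.

Two special cases deserve mention.

* If $\eta<(\sqrt2-1)/2$, then $1+\eta<g_*$. The theorem then applies even when $U^*$ has rank exactly $h$.
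* If $1+1/\eta<\sigma_h/\sigma_{h+1}\le1+g_*/\eta$, then $4g(g-1)\le\kappa z^2<1$. Condition (10) then holds for every $p$, however small.

### 4.3. The Hinge Loss

The losses above are not given as empirical risks. We transfer the bound to the hinge loss by adding one feature.

**Theorem 4.2.** *In the setting of Theorem 4.1, let $\delta>0$ be arbitrary. Suppose that the returned value and matrix may be adversarially perturbed by at most $\delta\alpha\|U^*\|^2$ and $\delta\|U^*\|^2$, respectively. Then the conclusion holds, with $\varepsilon/2$ in place of $\varepsilon$, for an instance in $\mathbb R^{d+1}$ whose gap is within $\delta$ of $g$ and whose losses are empirical hinge losses on finite samples.*

*Proof.* We may assume $\delta<g-1$. We approximate the fixed instance of Lemma 4.2 and afterwards rotate the first $d$ coordinates, so no constant below depends on $O$.

For each task, choose affine minorants $A_0=0,A_1,A_2,\dots$ of $L_\ell$ with rational intercepts, such that $L^n_\ell=\max_{j\le n}A_j$ increases to $L_\ell$. The convergence is locally uniform. Given $n$, choose a positive integer $C$ exceeding $|A_j(0)|$ for all tasks and all $j\le n$. Put $K=nC$ and
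$$\Lambda^n_\ell(u,u_0)=(1+Ku_0)_++2\sum_{j\le n}\big(A_j(u)+C-Ku_0\big)_+ .$$
Then
$$\Lambda^n_\ell(u,u_0)-1-C\ \ge\ L^n_\ell(u)+\big|Ku_0-C-L^n_\ell(u)\big|,\tag{11}$$
with equality when the last term vanishes.

Consider the losses $\Lambda_\ell^n-1-C$ and rank-$h$ projections $P_n\to P$ on $\mathbb R^{d+1}$. Let $W$ be the leading $d\times d$ block of $W_P$. It is admissible by eigenvalue interlacing. Let $\varphi$ and $U$ be the minimum and the minimizer of $L(U)+\langle U,WU\rangle$.

Choosing $u_0=(C+L^n_\ell(u_\ell))/K\to0$ shows that the optimal values at $P_n$ have limit superior at most $\varphi$. The minimizers are therefore bounded, and (11) forces their last rows to tend to zero. By (11) again, every limit point minimizes the problem defining $\varphi$. Thus the values tend to $\varphi$, and the minimizers tend to $U$ with a zero row appended. By compactness, this convergence is uniform in $P$.

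By (8), the optimal values and solutions of the new iASO instances tend to $\Phi^*$ and to $U^*$ with a zero row appended. For large $n$, the gap is thus within $\delta$ of $g$. On the event of Lemma 4.2, the oracle may return $\mathcal A(W)$, with the matrix bordered by zeros, and the error of $P$ is at least $\varepsilon/2$. The proof of Theorem 4.1 now applies.

It remains to write the losses as sample averages. Each $\Lambda^n_\ell$ is a positive rational combination of functions $(1-\langle x,\cdot\rangle)_+$. Add terms with $x=0$ so that every task has the same total weight $w$, and repeat samples to turn $\Lambda^n_\ell/w$ into an average. Multiplying the samples by $\sqrt w$ gives the same objective divided by $w$, in variables divided by $\sqrt w$. Neither this scaling nor the additive constants affect the gap, the error or the relative precision. ∎

### 4.4. A More Informative Oracle

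A separation persists when the method sees each task separately and may change the dimension of the subspace.

**Theorem 4.3.** *Suppose that $g>1$ and $4g(g-1)\le z$. There are a rational $p\in(0,1)$ and $c,\varepsilon>0$ for which the conclusion of Theorem 4.1 holds even if a round may use $W_P=aP+b(I-P)$ for a projection $P$ of any rank, and returns every $u_\ell$ and every $L_\ell(u_\ell)$.*

*Proof.* Modify the construction in Lemma 4.2 by taking $(e_\ell)$ to be the standard basis and $P^*$ uniform in $\mathcal M_e$. With $r_\ell=(P^*-pI)e_\ell$,
$$u_\ell^*=\bar ue_\ell+(1-z)r_\ell,\qquad y^*_\ell=\bar ye_\ell+(a-bz)r_\ell.$$
Take $p/(1-p)$ close to $\sqrt\kappa\,z$, and choose $\lambda,\rho>0$ so that $f(a)=2p$ and $f(b)=2(1-p)z$. This is possible because the ratio of these values lies in $(1,\kappa)$. With $S=2P-I$, the responses to the quadratic losses are
$$u_\ell=\bar ue_\ell+\big(p-(1-p)z\big)Se_\ell,\qquad y_\ell=\bar ye_\ell+\big(ap-b(1-p)z\big)Se_\ell.$$
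Neither they nor their loss values depend on $P^*$.

We have $\|Se_\ell\|=1$ for every rank of $P$. By (9), $\langle Se_\ell,r_\ell\rangle$ and $\|r_\ell\|^2$ concentrate around $0$ and $p(1-p)$. The quantities in (7) therefore concentrate around a constant $D>0$ and
$$J=\big(p-(1-p)z\big)\big(ap-b(1-p)z\big)+p(1-p)(1-z)(a-bz).$$
When $p/(1-p)=\sqrt\kappa\,z$, this becomes
$$J=p(1-p)\alpha^2\Big(\frac{g(g-1)}b-\frac z{(\sqrt a+\sqrt b)^2}\Big)<0.$$
Hence $J<0$ for a nearby rational $p$. The rest of the proofs of Lemma 4.2 and Theorem 4.1 is unchanged. ∎

The interval of gaps covered by Theorem 4.3 tends to $(1,g_*)$ as $\eta\to\infty$.

## 5. Sampled Alternating Structure Optimization

In this section, we show that $g_*$ cannot be increased in Theorem 4.1. We give an unrelaxed method, sampled ASO (sASO), which draws the next subspace at random. A gap $g>g_*$ is possible only if $z_*:=1-g_*/(1+\eta)$ is positive, so we assume this. Put
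$$\nu=\frac{1+\kappa}{2\sqrt\kappa}>1,\qquad\zeta=\sqrt\kappa\,\nu z_*.$$
Since $z_*<1/\kappa$, we have $0<\zeta<1$.

> **Algorithm 1** sASO for multi-task learning
>
> **Input:** any $P\in\mathcal M_e$. **Parameters:** $\alpha$ and $\beta$.
>
> **repeat**
> 1. Compute $U=U(P)$, and set $X=(P+\sqrt\kappa(I-P))U$.
> 2. Find $M\in\mathcal M_c$ minimizing $\langle X,(\zeta I+(1-\zeta)M)^{-1}X\rangle$, and set $\hat X=M(\zeta I+(1-\zeta)M)^{-1}X$.
> 3. Draw $\hat P\in\mathcal M_e$ from $\hat X$ as in Section 5.1.
> 4. Replace $P$ by the projection onto the range of $(P+\nu^{-1}(I-P))\hat P$.
>
> **until** the budget of rounds is used. **Return** $P$.

The tasks are trained only in Step 1, and the update depends on $U$ only through $UU^\top$. Step 2 does not involve the losses. It is the eigenvalue problem in Section 4.2 of Chen et al. (2009), with $\zeta/(1-\zeta)$ in place of $\eta$.

### 5.1. Sampling a Subspace

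Let $\hat X=\sum_is_i\phi_i\psi_i^\top$ be an SVD with all $s_i>0$. If $\hat X$ has rank at most $h$, let $\hat P$ be any element of $\mathcal M_e$ with $\hat P\hat X=\hat X$.

Otherwise, choose $\theta>0$ so that the numbers $\pi_i=\min(1,s_i^2/\theta)$ sum to $h$. Place intervals of lengths $\pi_i$ end to end on $[0,h)$. Select those that meet $\xi+\mathbb Z$, where $\xi$ is uniform on $[0,1)$. This is systematic sampling (Madow, 1949): it selects exactly $h$ indices, and index $i$ with probability $\pi_i$. Let $\hat P$ project onto the selected $\phi_i$.

Projections with a prescribed mean are also sampled in online PCA (Warmuth & Kuzmin, 2008). Our choice of the mean has the following property.

**Lemma 5.1.** *Every matrix $K$ of rank at most $h$ satisfies $\mathbb E\|(I-\hat P)K\|^2\le\|\hat X-K\|^2$.*

*Proof.* If $\hat X$ has rank at most $h$, then $(I-\hat P)K=(I-\hat P)(K-\hat X)$, and the claim follows. Otherwise, let
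$$\Pi=\mathbb E\hat P=\sum_i\pi_i\phi_i\phi_i^\top,\qquad Z=\sum_i\max(s_i,\sqrt\theta)\,\phi_i\psi_i^\top.$$
Then $\hat X=\Pi^{1/2}Z$, and
$$\sum_{i\le h}\sigma_i(Z)^2\le\theta h+\sum_i(s_i^2-\theta)_+=\sum_i\pi_i\max(s_i^2,\theta)=\|\hat X\|^2.$$
Since $\Pi^{1/2}K$ has rank at most $h$, the Eckart–Young theorem gives
$$2\langle K,\hat X\rangle-\langle K,\Pi K\rangle=\|Z\|^2-\|Z-\Pi^{1/2}K\|^2\le\|\hat X\|^2.$$
This rearranges to $\langle K,(I-\Pi)K\rangle\le\|\hat X-K\|^2$. ∎

For the leading singular subspace, the corresponding bound holds with a factor of 4 (Luo et al., 2021). No deterministic choice achieves the factor 1: take $\hat X=I_2$, $h=1$ and $K=2(I-\hat P)$.

### 5.2. Removal of the Trailing Part

Step 2 replaces hard truncation by a shrinkage. Liu and Barber (2020) show a related benefit of shrinkage in iterative thresholding.

**Lemma 5.2.** *Let $\hat H$ have rank $h$, and let $\hat T$ satisfy $\hat H^\top\hat T=0$, $\hat H\hat T^\top=0$ and $\|\hat T\|_{\rm op}\le\zeta\sigma_h(\hat H)$. For every $X$, the output of Step 2 satisfies*
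$$(1-\zeta)\|\hat X-\hat H\|\le\|X-\hat H-\hat T\|.$$

*Proof.* Consider the convex function $\Psi(G)=\frac12\max_{M'\in\mathcal M_c}\langle G,M'G\rangle$. Put $G=(\zeta I+(1-\zeta)M)^{-1}X$ and $G^*=\hat H+\hat T/\zeta$. By (5), $\hat X=MG\in\partial\Psi(G)$. The range of $\hat H$ is a leading left singular subspace of $G^*$, so $\hat H\in\partial\Psi(G^*)$. Hence $\langle G-G^*,\hat X-\hat H\rangle\ge0$. We also have
$$X-\hat H-\hat T=\zeta(G-G^*)+(1-\zeta)(\hat X-\hat H).$$
Take the inner product with $\hat X-\hat H$ and apply Cauchy–Schwarz. ∎

### 5.3. Convergence Analysis

**Theorem 5.1.** *Let an instance with convex task losses have gap $g>g_*$, for any $d,m,h$. From any starting point, the iterates of Algorithm 1 satisfy*
$$\mathbb E\,\mathrm{err}(P_t)\le\gamma^t,\qquad\text{where }\gamma=\frac{1+\kappa z^2}{1+\kappa z_*^2}<1.$$

*Proof.* Fix the current iterate $P$. Write $Q=I-P$ and $k=\sqrt\kappa$. By (1) and the monotonicity of $\partial L$, we have $\langle U-U^*,W_PU-Y^*\rangle\le0$. After division by $a$, this reads $\langle X-B_1,X-B_2\rangle\le0$, where
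$$B_1=(P+kQ)(H+T),\qquad B_2=(P+Q/k)(H+k^2T).$$
Equivalently, $X$ lies in the ball with diameter $[B_1,B_2]$. With $N=P+\nu Q$, direct expansion gives
$$\frac{B_1+B_2}2=NH+k\nu N^{-1}T,\qquad\frac{B_1-B_2}2=\frac{k-1/k}2\,(QH-kPT).$$

**The center.** Put $\hat H=NH$ and $\hat T=k\nu N^{-1}T$. The factors $N$ and $N^{-1}$ cancel in $\hat H^\top\hat T$, so this product vanishes. Also $\hat H\hat T^\top=0$, because $HT^\top=0$. Since $N\succeq I$ and $z<z_*$,
$$\sigma_h(\hat H)\ge\sigma_h,\qquad\|\hat T\|_{\rm op}\le k\nu z\sigma_h\le\zeta\sigma_h.$$
Thus Lemma 5.2 applies.

**The radius.** Since $P$ and $P^*$ have the same rank,
$$\|PT\|^2\le\sigma_{h+1}^2\|P(I-P^*)\|^2=\sigma_{h+1}^2\|QP^*\|^2\le z^2\|QH\|^2.$$
Using $(k-1/k)^2/4=\nu^2-1$, we obtain
$$\|X-\hat H-\hat T\|^2\le(\nu^2-1)(1+\kappa z^2)\|QH\|^2.\tag{12}$$

**The update.** The next iterate $P'$ projects onto the range of $N^{-1}\hat P$. Therefore
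$$\|(I-P')H\|\le\|H-N^{-1}\hat PNH\|\le\|(I-\hat P)\hat H\|.$$
Lemmas 5.1 and 5.2, together with (12), give
$$\mathbb E\|(I-P')H\|^2\le\frac{(\nu^2-1)(1+\kappa z^2)}{(1-\zeta)^2}\,\|(I-P)H\|^2.\tag{13}$$
Finally, by (2) and $4g_*(g_*-1)=1$,
$$(1-\zeta)^2-(\nu^2-1)\kappa z_*^2=(1-z_*)(1-\kappa z_*)=\frac{\alpha^2}{4ab}=\nu^2-1.$$
The factor in (13) is therefore $\gamma$. Iterating and applying (3) completes the proof. ∎

## 6. Comparison with the Original ASO

The original ASO iteration replaces $P$ by the projection onto $h$ leading left singular vectors of $U(P)$. It needs a larger gap than sASO. Let
$$g_A=\frac{4(1+\eta)}{2\eta+3}\in\Big(\frac43,\,2\Big).$$
The reduction to permutations in the next proof follows Olsson et al. (2017).

**Theorem 6.1.** *If $g>g_A$, the optimal solution is the only fixed point. For every $g\in(1,1+\eta]$ with $g<g_A$, there is an instance with $d=m=2$, $h=1$, quadratic losses and gap $g$ on which ASO can remain at a suboptimal fixed point forever.*

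*Proof.* For $x>0$ and $y\ge0$ with $by<ax$, consider
$$E(s,s')=(s-y)(as-by)+(s'-x)(bs'-ax).$$
The unconstrained minimizer of this convex quadratic has $s<s'$. Its minimum over $s\ge s'$ is thus attained on $s=s'$, at the value $(x+y)/2$, and equals
$$\tfrac14(x-y)\big((3a-b)x-(3b-a)y\big).\tag{14}$$
This has the sign of $\frac{2\eta-1}{2\eta+3}-\frac yx$. Moreover, $g>g_A$ is equivalent to $z<\frac{2\eta-1}{2\eta+3}$.

Suppose that $g>g_A$, and let $(U,P)$ be a fixed point. Put $w_i=a$ for $i\le h$, and $w_i=b$ otherwise. Choose SVDs with $\min(d,m)$ terms such that $U=\sum s_i\phi_i\psi_i^\top$ and $Y=W_PU=\sum w_is_i\phi_i\psi_i^\top$, and likewise for $U^*$ and $Y^*$. Then
$$\langle U,Y^*\rangle+\langle Y,U^*\rangle=\sum_{i,j}(w_i+w_j)s_i\sigma_j\langle\phi_i,\phi^*_j\rangle\langle\psi_i,\psi_j^*\rangle.$$
By Cauchy–Schwarz, the matrix with entries $|\langle\phi_i,\phi^*_j\rangle\langle\psi_i,\psi_j^*\rangle|$ is doubly substochastic. It is therefore dominated by a convex combination of permutation matrices. Hence, for some permutation $\tau$,
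$$0\ge\langle U-U^*,Y-Y^*\rangle\ge\sum_i(s_i-\sigma_{\tau(i)})(w_is_i-w_{\tau(i)}\sigma_{\tau(i)}).$$
The terms with $w_i=w_{\tau(i)}$ are nonnegative. The other terms form pairs $E(s,s')$ with $s\ge s'$ and $y/x\le z$, and each pair is positive by (14). So there are no such pairs, and $U$ has the same singular values as $U^*$. By Lemma 3.1, $(U,P)$ is the optimal solution.

Now suppose that $1<g<g_A$. Take $x=1$ and $y=z$. By (14) and continuity, there are $s>s'>0$ with $E(s,s')<0$. Let $V$ be a $2\times2$ orthogonal matrix with entries $\pm1/\sqrt2$, and set
$$U^*=\mathrm{diag}(1,z)V,\quad P^*=\mathrm{diag}(1,0),\qquad U=\mathrm{diag}(s',s)V,\quad P=\mathrm{diag}(0,1).$$
With $Y=W_PU$, each column satisfies $\langle u_\ell-u_\ell^*,y^*_\ell-y_\ell\rangle=-E(s,s')/2>0$. Hence some $A_\ell\succ0$ maps $u_\ell-u^*_\ell$ to $y^*_\ell-y_\ell$. Up to an additive constant, let
$$L_\ell(u)=\langle u-u_\ell^*,A_\ell(u-u_\ell^*)\rangle-2\langle y_\ell^*,u\rangle.$$
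By (1), both pairs are fixed points. The first is the unique optimum by Lemma 3.1. Since $s>s'$, ASO never leaves the second. ∎

**Relation to the published experiments** Table 3 of Chen et al. (2009) reports an exact relaxation for $\eta=1000,100,10$, with singular value ratios $1.23$, $1.25$ and $1.34$. The corresponding gaps are about $187$, $20$ and $2.8$, all above $g_A$. Theorem 6.1 thus explains why their non-convex alternating procedure reached the same objective value in these three cases: it had no other fixed point.

## 7. Conclusion and Future Work

For general convex task losses and first-order access, the convex relaxation of iASO saves exponentially many training rounds in the worst case when $1<g<(1+\sqrt2)/2$. Above this interval, sASO converges linearly while training with genuine subspaces only.

Three questions remain open. We have not settled the boundary case $g=g_*$. We have not found the exact threshold for a fixed ratio $h/d$, or for the more informative oracle of Section 4.4. Finally, Theorem 4.2 gives no bound on the sample size, and it would be useful to know how large the separation can be with polynomially many examples per task.
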